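# Precision-guaranteed quantum metrology without a model of the sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous error bars in quantum metrology, and protocols of optimal precision, normally rest on a model of the sensor. We show that a reference phase can replace the model at almost no cost in scaling. We construct one protocol that is told nothing about the preparation, controls, noise, readout or dimension of the sensor. Its confidence interval is exact for finite data from any apparatus, including one that drifts or behaves adversarially. For every finite-dimensional sensor it is also nearly optimal. If an adaptive protocol designed with complete knowledge of the sensor guarantees error $\delta$ with confidence $1-\epsilon$ in $T$ steps, ours guarantees the same $\delta$ and $\epsilon$ in $T\,2^{O(\log^*T)}$ steps, calibration included. Here $\log^*$ is the iterated logarithm, and the implied constant depends on the sensor. The main tool is a proof that the same number of steps suffices to predict every $T$-step experiment with feedback on an unknown device.

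## I. Introduction

Quantum metrology uses coherence and entanglement to estimate a parameter more precisely than the standard quantum limit allows [1]. For known Markovian noise and ideal control, it is understood when error correction restores the Heisenberg limit [2–4]. A real sensor is not known in this way. Its preparation, pulses and readout are all imperfect, and it may be coupled to degrees of freedom that the experimenter has not identified.

Sugiyama [5] asked for error bars that are rigorous for finite data and still exhibit the quantum enhancement. He constructed them for a sensor with a known response function and left two problems open. One is to estimate the signal together with unknown noise parameters. The other is to evaluate rigorously the total precision of an experiment that first calibrates the sensor with known signals.

Both problems lead to the question of how much knowledge of the sensor is worth. There is reason to expect a large loss. A Heisenberg-limited protocol of length $T$ can be spoiled by an error of order $1/T$ in each operation, and direct tomography needs about $T^2$ trials to detect such an error. Long sequences amplify errors, but the right sequences depend on the unknown device and may involve feedback.

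We prove that the loss is at most a factor $2^{O(\log^*T)}$ in time, for every finite-dimensional sensor and at every confidence level. This factor grows more slowly than any fixed iterate of the logarithm. The error bar itself is valid without any model.

Section II gives the setting and compares it with earlier work. Section III states the theorems and the protocol. Section IV discusses scaling and an example. Section V treats partially unknown noise and the limitations of the results, and Sec. VI is a summary. The proofs of Theorems 1–3 are in the Appendix.

## II. Preliminaries

### A. Procedures and assumptions

The unknown phase is $\phi\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\cdot|$ on $\mathbb T$ denotes the distance to $0$. In one *step*, the experimenter sends a command and receives an outcome from a finite set $\mathcal X$. There are two kinds of command.

- A *control* $a$ is taken from a known compact subset $\mathcal A_0$ of a Euclidean space, for example a finite set. Controls stand for pulses, waiting periods and measurements. One of them is called reset.
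- A *phase command* $(\theta,\beta)$ consists of a reference phase $\theta\in\mathbb T$ and a switch $\beta\in\{0,1\}$ for the signal.

A *$T$-step protocol* starts with reset and chooses each later command from the earlier outcomes and private random numbers. Every step is counted, including calibration. Shorter protocols are padded with resets.

Validity of the error bar requires only the following assumption.

**A1.** The command $(\theta,\beta)$ exposes the apparatus to the phase $y=\theta+\beta\phi$. Apart from the controls and phases it receives, the apparatus has no access to $\theta$, $\beta$ or the private random numbers.

Optimality is proved for *finite-dimensional sensors*, which also satisfy the following.

**A2.** Each control $a$ and phase $y$ applies a fixed quantum instrument, $\{M_{a,x}\}_x$ or $\{M_{y,x}\}_x$, on a finite-dimensional Hilbert space.

**A3.** Reset replaces the state by a fixed state $\rho$ and returns a fixed outcome.

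**A4.** $M_{a,x}$ is a polynomial in $a$, and $M_{y,x}$ is a trigonometric polynomial in $y$.

The dimension, the state, the instruments and the degrees are all unknown. The Hilbert space may contain a hidden environment, so the noise on the probe need not be Markovian. The first part of A4 is automatic for finite $\mathcal A_0$, and it holds for adjustable unitaries surrounded by unknown noise. The second part holds when the phase enters through $e^{-iy\hat n}$, where $\hat n$ has integer spectrum, with arbitrary operations before and after it.

### B. Benchmark

A protocol *guarantees $(\delta,\epsilon)$* if its estimate satisfies $\mathbb P_\phi[|\hat\phi-\phi|\le\delta]\ge1-\epsilon$ for every $\phi$. It is *informed* if it may be designed from the exact description of the sensor, so that only $\phi$ is unknown. Our benchmark is the best informed protocol that uses the same commands.

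### C. Statistical models

Consider a sensor satisfying A2 and A3, with any command set $\mathcal A$. In the setting above, $\mathcal A$ is the disjoint union of $\mathcal A_0$ and $\mathbb T$. A *word* is a sequence $w=(a_1,x_1)\cdots(a_\ell,x_\ell)$ of command–outcome pairs, called letters. We identify the sensor with the function

$$p(w)=\mathrm{Tr}\,[M_{a_\ell,x_\ell}\circ\cdots\circ M_{a_1,x_1}(\rho)].$$

A *test* $\tau$ is a protocol with an output in $[-1,1]$. Define

$$d_T(p,q)=\sup_{T\text{-step tests }\tau}|\mathbb E_p\tau-\mathbb E_q\tau|. \tag{1}$$

This is twice the largest total variation distance produced by an adaptive $T$-step experiment. Deterministic tests suffice in the supremum.

The infinite matrix $(p(uv))_{u,v}$ has finite rank $D$, at most the square of the Hilbert space dimension. Hence there are words $u_1,\dots,u_D$ and $v_1,\dots,v_D$, with $u_1$ and $v_1$ empty, for which $\Gamma$ below is invertible:

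$$\Gamma_{ji}=p(u_jv_i),\qquad H(w)_{ji}=p(u_jwv_i). \tag{2}$$

Write $|Z|=\sum_{ij}|Z_{ij}|$ for a matrix $Z$, and put $f=1+\max_j\mathrm{length}(u_j)+\max_i\mathrm{length}(v_i)$.

A *class* $\mathcal C$ is specified by these words, a number $K\geq1$, and a $b$-dimensional space $\mathcal F$ of bounded real functions on $\mathcal A$. It consists of all sensors of rank $D$ such that $|\Gamma^{-1}|\le K$ and every function $a\mapsto H(a,x)_{ji}$ lies in $\mathcal F$. Membership does not require weak noise or closeness to a target device.

### D. Known results

The finite-sample framework of Meyer *et al.* [6] assumes a known family of states or channels. Luo, Wang and Chen [7] characterize Heisenberg scaling with unknown noise parameters and show that a noisy reference system can restore it. Hu *et al.* [8] treat nuisance parameters in the Hamiltonian. Both works assume a given Markovian model and ideal control, and they evaluate a local variance. Tanggara *et al.* [9] allow calibration over a finite list of noise models.

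Robust phase estimation [10] calibrates single-qubit gates at the Heisenberg limit when preparation and measurement errors are bounded. Gate set tomography [11] amplifies the errors of nearly ideal gates by repetition. With ideal control, an unknown unitary can be learned at the Heisenberg limit [12]. We take from these works the idea of doubling the sequence length.

For general unknown devices with spanning preparations and measurements, Huang, Flammia and Preskill [13] predict sequences of length $T$ from a number of experiments quadratic in $T$. Learning results that allow feedback give bounds polynomial in $T$ [14,15]. We know of no earlier bound on the total number of steps that is nearly linear in $T$ at this level of generality.

## III. Results

Let $\log^*T$ be the number of times $\log_2$ must be applied to $T$ to reach a number at most $1$.

**Theorem 1.** *For every $N\geq1$ and $0<\epsilon\le1/4$ there is a protocol of at most $N$ steps, depending only on $N,\epsilon,\mathcal A_0$ and $\mathcal X$, that outputs an arc $I\subset\mathbb T$ with the following properties.*

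*(i) For every apparatus satisfying A1 and every $\phi$, we have $\mathbb P[\phi\in I]\ge1-\epsilon$.*

*(ii) For every sensor satisfying A1–A4 there is a constant $C$, independent of $N,T,\delta,\epsilon$, for which the following holds. Suppose that an informed $T$-step protocol guarantees $(\delta,\epsilon)$ with $0<\delta\le1$, and that*

$$N\ge C^{1+\log^*T}\,T. \tag{3}$$

*Then for every $\phi$, with probability at least $1-\epsilon$, the arc $I$ contains $\phi$ and has half-length at most $\delta$.*

Theorem 1 rests on two further results. The first bounds the cost of calibration. For $T\ge4$ define

$$\lambda_0=\log_2T,\qquad\lambda_{m+1}=1+\log_2\lambda_m .$$

**Theorem 2.** *Let $\mathcal S$ be a nonempty subset of a class $\mathcal C$. Let $T\ge4$ be a power of two, $m\ge0$ an integer, and $0<\gamma,\epsilon<1$. Put $k=b|\mathcal X|D^2$ and $\kappa=\binom{k+2^m}{k}$. There is a protocol of at most*

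$$(2DfK\kappa)^{c}\;T\,(\gamma^{-2}+\lambda_m^2)\ln\frac2\epsilon \tag{4}$$

*steps, with $c$ an absolute constant, that outputs some $\hat p\in\mathcal S$. If the true sensor $p$ lies in $\mathcal S$, then $d_T(p,\hat p)\le\gamma$ with probability at least $1-\epsilon$. In particular,*

$$C^{1+\log^*T}\,T\,\gamma^{-2}\ln\frac2\epsilon \tag{5}$$

*steps suffice, where $C$ depends only on $D,f,K,b$ and $|\mathcal X|$.*

For $m=0$, the cost is $T(\gamma^{-2}+\log_2^2T)\ln(2/\epsilon)$ times a polynomial in the parameters of the class. For small $\gamma$ and $\epsilon$, order $T\gamma^{-2}\ln(1/\epsilon)$ steps are necessary even for a biased coin.

The second result says that an informed experimenter cannot obtain high confidence much more cheaply than by repetition.

**Theorem 3.** *For every sensor satisfying A1–A4 there is a constant $C$ with the following property. If an informed $T$-step protocol guarantees $(\delta,\epsilon)$, with $0<\delta\le1$ and $0<\epsilon\le1/4$, then some informed protocol of at most $C^{1+\log^*T}\,T/\ln(1/\epsilon)$ steps guarantees $(\delta/3,1/4)$.*

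We now describe the protocol of Theorem 1. Countably many nonempty classes $\mathcal C_1,\mathcal C_2,\dots$ cover all sensors satisfying A2–A4 (Appendix A). We share the time among them, as in Levin's universal search [16]. Put

$$\epsilon_g=\frac{\epsilon}{2g(g+1)},\qquad R_g=\lceil288\ln(1/\epsilon_g)\rceil .$$

Let $T_g\ge4$ be the largest power of two for which the following stages fit into $N/(g(g+1))$ steps. Skip $g$ if there is none.

1. *Calibration.* Keep the signal off. Apply Theorem 2, in the form (5), to $\mathcal C_g$ with parameters $T_g$, $\gamma=1/12$ and $\epsilon_g$. Call the output $\hat p$.
2. *Design.* Choose a $T_g$-step protocol that would guarantee $(\delta_g,7/24)$ if the sensor were $\hat p$. Take $\delta_g$ at most $3/2$ times the infimum of the possible values.
3. *Blind comparison.* Run that protocol $R_g$ times. For run $i$, draw a uniform $\alpha_i\in\mathbb T$ and a fair bit $\beta_i$, and replace every command $(\theta,1)$ by $(\theta+\alpha_i,\beta_i)$. Subtract $\alpha_i$ from the resulting estimate to obtain $Y_i$. Set

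$$I_g=\Big\{\phi':\ \sum_{i=1}^{R_g}(2\beta_i-1)\,\mathbf 1\big[|Y_i-\beta_i\phi'|\le\delta_g\big]\ge-\frac{R_g}{12}\Big\}. \tag{6}$$

The output $I$ is a shortest closed arc containing $\bigcap_gI_g$. If this intersection is empty, output any point.

The third stage inverts a classical randomization test [17]. Randomization has also been used to protect metrology against adversaries [18]. The random offset hides from the apparatus whether the signal is on, so a wrong model can lengthen $I$ but cannot invalidate it.

The main work is in Theorem 2. Suppose that two sensors are close in $d_T$. Since short experiments can be repeated, their difference on blocks of length $\ell$ is at most of order $\sqrt{\ell/T}$. We show that this forces their difference on *all* $T$-step experiments to be close to a polynomial of degree $2^{\log^*T}$ in their one-step difference. The exact degree is $T$, and this reduction is what makes calibration cheap. A small set of experiments then controls all the others. Measuring that set sharpens the estimate enough to double $T$.

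The same polynomial approximation extends the response of the sensor to complex phases. This yields Theorem 3.

## IV. Analysis

### A. Relation to the Heisenberg limit

Let $\delta^*(T,\epsilon)$ be the infimum of the errors that informed $T$-step protocols can guarantee with confidence $1-\epsilon$. Theorem 1 gives an error bar of at most

$$\delta^*\big(\lfloor N/C^{1+\log^*N}\rfloor,\ \epsilon\big)$$

with probability at least $1-\epsilon$, whenever this quantity is below $1$. Thus every power law of the informed optimum is preserved, whether it is the standard quantum limit, the Heisenberg limit or something in between. In particular, $\delta^*=O(\ln(1/\epsilon)/T)$ gives an error bar $2^{O(\log^*N)}\ln(1/\epsilon)/N$. The protocol need not be told which case applies.

### B. Example: error-corrected Ramsey interferometer

Consider a discrete version of the spin model in [7]. A probe qubit undergoes $e^{-iy\sigma_z/2}$ and is then flipped about an equatorial axis with some probability. The controls are arbitrary unitaries on the probe and one ancilla, and a parity measurement.

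An informed experimenter encodes in $|00\rangle,|11\rangle$, detects each flip and undoes it. This produces a noiseless phase gate in three steps, so standard phase estimation [10], repeated $O(\ln(1/\epsilon))$ times, gives $\delta^*=O(\ln(1/\epsilon)/T)$. Undoing a flip about a slightly wrong axis, however, adds a phase that imitates the signal.

Theorem 1 attains the same scaling up to the factor $2^{O(\log^*N)}$. It is not told the axis, the form of the noise, the meaning of the controls, or that a code exists.

## V. Discussion

### A. Partially unknown systematic errors

The problems in [5] do not assume that a reference can be added to the signal. Theorem 2 covers this situation too. Let a *model* $\mathcal M$ be any set of pairs $(q,\phi')$, where $q$ is a sensor and $\phi'\in\mathbb R$ is its signal value. For the true pair $(p,\phi)\in\mathcal M$, define the modulus of continuity, in the sense of [19],

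$$\Omega_T(t)=\sup\{|\phi'-\phi|:\ (q,\phi')\in\mathcal M,\ d_T(p,q)\le t\}.$$

**Theorem 4.**

*(i) If all sensors of $\mathcal M$ lie in one class, then $C^{1+\log^*T}T\ln(2/\epsilon)$ steps suffice to produce an interval that, with probability at least $1-\epsilon$, contains $\phi$ and lies within $\Omega_T(1/4)$ of $\phi$. The constant $C$ depends only on the class.*

*(ii) Every $T$-step confidence interval with level $0.9$ on $\mathcal M$ has length at least $\Omega_T(1/2)$ with probability at least $0.55$.*

*(iii) Suppose that there is a reference command for each possible signal value, and that in every $(q,\phi')\in\mathcal M$ the signal command acts as the reference command $\phi'$. Then $\Omega_T(1/4)$ is at most the value of $\Omega_T(1/2)$ for the informed model, in which only the signal is unknown.*

*Proof.* (i) Apply Theorem 2 with $\gamma=1/8$, rounding $T$ up to a power of two. Output the convex hull of the values $\phi'$ for which some $(q,\phi')\in\mathcal M$ has $d_T(q,\hat p)\le1/8$. If $d_T(p,\hat p)\le1/8$, then $\phi$ is included, and every such $q$ has $d_T(p,q)\le1/4$.

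(ii) If $d_T(p,q)\le1/2$, then under $p$ the interval contains $\phi'$ with probability at least $0.65$. It therefore contains both $\phi$ and $\phi'$ with probability at least $0.55$. Let $|\phi'-\phi|$ approach the supremum.

(iii) Let $p_{\phi'}$ be the true sensor with its signal changed to $\phi'$, and suppose $d_T(p,q)\le1/4$. In any test, replace the signal command by the reference command $\phi'$. Its mean under $q$ does not change, and its new mean under $p$ equals its old mean under $p_{\phi'}$. Hence $d_T(p_{\phi'},q)\le1/4$, and so $d_T(p,p_{\phi'})\le1/2$. ∎

Parts (i) and (ii) give nearly optimal error bars with unknown noise, at each true parameter value separately. Part (iii) evaluates the total precision of calibration and estimation. At a fixed confidence level, it matches the precision of a perfectly known sensor up to the same overhead in time.

### B. Limitations

The results concern the number of steps on fixed hardware, not the number of particles. The constant in Theorem 1 can be very large, and we give no bound on the classical computation. The reference phase is trusted. Optimality also needs a reset of the entire sensor, including any hidden environment. Finally, we have not determined whether $2^{O(\log^*T)}$ can be replaced by a constant.

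## VI. Summary

We constructed a protocol for quantum phase estimation that uses no model of the sensor. Its error bar is exact for finite data from any apparatus that responds only to the total phase. On every finite-dimensional sensor, it matches the error and confidence of the best informed adaptive protocol, with a time overhead $2^{O(\log^*T)}$. The same method gives nearly optimal confidence intervals for partially unknown noise and for calibration with known signals.

## Appendix A: Notation and basic inequalities

### 1. Countably many classes

Let $\mathcal F$ consist of the functions that are polynomials on $\mathcal A_0$ and trigonometric polynomials on $\mathbb T$, both of degree at most an integer $J\ge1$. Take $K$ to be an integer. Since $\det\Gamma$ is continuous, the commands in $u_j$ and $v_i$ can be taken from a fixed countable dense set. This gives countably many classes, and they cover all sensors satisfying A2–A4.

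### 2. Linear representation

We use the representation underlying linear-inversion gate set tomography and observable operator models [11,20]. Since $(p(uv))$ has rank $D$,

$$p(uv)=\sum_{i,j}p(uv_i)\,(\Gamma^{-1})_{ij}\,p(u_jv).$$

Thus $G(w)=\Gamma^{-1}H(w)$ satisfies $G(ww')=G(w)G(w')$, and $G$ of the empty word is the identity. If $w$ starts with reset, then $H(w)_{j1}=\Gamma_{j1}p(w)$, and so

$$p(w)=G(w)_{11}. \tag{A1}$$

For a matrix-valued function $F$ on words of length $\ell$, define

$$\|F\|=\sup_{a_1}\sum_{x_1}\cdots\sup_{a_\ell}\sum_{x_\ell}\big|F\big((a_1,x_1)\cdots(a_\ell,x_\ell)\big)\big|.$$

This is the supremum of $\sum_w|F(w)|$ over deterministic feedback rules, with the sum over the words that the rule can produce. Multiply such functions by $(FF')(ww')=F(w)F'(w')$. Then $\|FF'\|\le\|F\|\|F'\|$.

A superscript $(\ell)$ denotes restriction to words of length $\ell$. Each entry of $H$ sums to at most $1$ under any feedback rule. Therefore

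$$\|G^{(\ell)}\|\le B:=KD^2\qquad(\ell\ge0). \tag{A2}$$

For $p,q\in\mathcal C$, put $\Delta^{(\ell)}=G_q^{(\ell)}-G_p^{(\ell)}$ and $d_\ell=d_\ell(p,q)$. We have

$$\Delta^{(\ell)}=\Gamma_q^{-1}\big(H_q^{(\ell)}-H_p^{(\ell)}\big)+\Gamma_q^{-1}(\Gamma_p-\Gamma_q)G_p^{(\ell)}. \tag{A3}$$

Each entry of $H^{(\ell)}$ is measured by an experiment of at most $\ell+f$ steps. Equations (A1)–(A3), and a telescoping sum over $j$ blocks, give

$$d_\ell\le\|\Delta^{(\ell)}\|\le2B^2d_{\ell+f},\qquad\|\Delta^{(j\ell)}\|\le jB^2\|\Delta^{(\ell)}\|. \tag{A4}$$

### 3. Changing the length

**Lemma 1.** *Let $T\ge2f$ be even, and put $A_1=8B^4$ and $A_2=32B^2\sqrt f$. Then $d_{2T}\le A_1d_T$. If $d_T<1/2$, then also*

$$\|\Delta^{(\ell)}\|\le A_2\,d_T\sqrt{\ell/T}\qquad(1\le\ell\le T/2).$$

*Proof.* The first claim follows from (A4) with four blocks of length $T/2$. For the second, we first verify the standard repetition bound

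$$d_{jn}\ge\tfrac12\min\{1,\sqrt j\,d_n/4\}. \tag{A5}$$

Take an $n$-step test whose two means differ by $d$. By centering, shrinking and random rounding, convert its output into a sign with means $\pm\mu$, where $\mu=\min\{d/4,j^{-1/2}\}$. Let $S$ be the sum of $j$ independent repetitions, and let $t=j^{-1/2}$. Then

$$\mathbb Ee^{itS}=(\cos t\pm i\mu\sin t)^j.$$

The modulus is at least $(1-1/(2j))^j\ge1/2$. The argument is $\pm j\arctan(\mu\tan t)$, whose absolute value lies between $\pi\sqrt j\mu/4$ and $\tan1<\pi/2$. Hence the two means of $\sin(tS)$ differ by at least $\sqrt j\mu/2$. This proves (A5).

Now take $n=\ell+f$ and $j=\lfloor T/n\rfloor\ge T/(4f\ell)$. Since $d_T<1/2$, Eq. (A5) gives $d_{\ell+f}\le16\,d_T\sqrt{f\ell/T}$. Apply (A4). ∎

## Appendix B: Low-degree approximation

Fix a sensor in $\mathcal C$ with representation $G$, and a power of two $T\ge4$. For a bounded function $X$ from letters to complex $D\times D$ matrices, put

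$$\Delta^{(\ell)}=(G^{(1)}+X)^\ell-G^{(\ell)}.$$

In this appendix, $\ell$ and $n$ are powers of two.

**Lemma 2.** *For each $m\ge0$ and $n\le T$ there is a polynomial map $P_m^{(n)}(X)$ of degree at most $2^m$ with the following property. If $0<\sigma\le1/(8B^2)$ and*

$$\|\Delta^{(\ell)}\|\le\sigma\sqrt{\ell/T}\qquad\text{for all }\ell<n,$$

*then*

$$\|\Delta^{(n)}-P_m^{(n)}(X)\|\le B^2\sigma^2\lambda_m\,n/T.$$

*Moreover, $\lambda_m\le4$ for some $m\le\log^*T$.*

The case $m=0$ is a discrete form of the borderline sewing estimate from rough path theory [21]. The induction on $m$ then reduces the logarithm.

*Proof.* For a function $F$ on words of length $\ell\le n$, define

$$\mathcal I_n[F]=\sum_{j=0}^{n/\ell-1}G^{(j\ell)}\,F\,G^{(n-(j+1)\ell)}.$$

By (A2), $\|\mathcal I_n[F]\|\le B^2(n/\ell)\|F\|$. The identity

$$\Delta^{(2\ell)}=\Delta^{(\ell)}G^{(\ell)}+G^{(\ell)}\Delta^{(\ell)}+\Delta^{(\ell)}\Delta^{(\ell)}$$

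gives $\mathcal I_n[\Delta^{(2\ell)}]=\mathcal I_n[\Delta^{(\ell)}]+\mathcal I_n[\Delta^{(\ell)}\Delta^{(\ell)}]$. Summing over scales,

$$\Delta^{(n)}=\mathcal I_n[X]+\sum_{\ell<n}\mathcal I_n[\Delta^{(\ell)}\Delta^{(\ell)}]. \tag{B1}$$

Put $U=B^2\sigma^2n/T$. Each term of the sum has norm at most $U/2$. Thus $P_0^{(n)}=\mathcal I_n[X]$ has error at most $U\lambda_0$.

Suppose the claim holds for $m$ and all $n$. Define

$$P_{m+1}^{(n)}=\mathcal I_n[X]+\sum_{\ell<n,\ \ell\le T/\lambda_m^2}\mathcal I_n\big[P_m^{(\ell)}P_m^{(\ell)}\big].$$

Its degree is at most $2^{m+1}$. At most $2\log_2\lambda_m$ scales of (B1) are omitted, and they contribute at most $U\log_2\lambda_m$.

For a retained scale, put $y_\ell=\lambda_m\sqrt{\ell/T}\le1$. The induction hypothesis gives

$$\|\Delta^{(\ell)}-P_m^{(\ell)}\|\le\frac{y_\ell}{8}\,\sigma\sqrt{\ell/T}.$$

It follows that

$$\big\|\Delta^{(\ell)}\Delta^{(\ell)}-P_m^{(\ell)}P_m^{(\ell)}\big\|\le\frac{17}{64}\,y_\ell\,\sigma^2\frac\ell T .$$

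After $\mathcal I_n$ is applied, this error is at most $(17/128)Uy_\ell$. The $y_\ell$ form a geometric sequence with sum at most $(1-2^{-1/2})^{-1}<4$. The total error is therefore at most $U(1+\log_2\lambda_m)=U\lambda_{m+1}$.

For the last claim, note that $1+\log_2(2+y)\le2+\log_2y$ for $y\ge2$. Hence $\lambda_m$ is at most $2$ plus the $(m+1)$-fold logarithm of $T$, up to and including the first $m$ for which that logarithm is at most $2$. ∎

## Appendix C: Proof of Theorem 2

We select experiments with a barycentric spanner [22].

**Lemma 3.** *Let $\mathcal B$ be a known set of sensors containing $p$, and let $\mathcal T$ be a family of $T$-step tests. Suppose that each function $q\mapsto\mathbb E_q\tau$, for $\tau\in\mathcal T$, is uniformly within $\eta$ on $\mathcal B$ of an element $h_\tau$ of one space of dimension at most $\kappa$. Then $T\kappa\lceil2\zeta^{-2}\ln(2\kappa/\epsilon')\rceil$ steps suffice to find $q\in\mathcal B$ such that, with probability at least $1-\epsilon'$,*

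$$\sup_{\tau\in\mathcal T}|\mathbb E_q\tau-\mathbb E_p\tau|\le6\kappa\eta+4\kappa\zeta .$$

*Proof.* The $h_\tau$ form a bounded set in their span. Choose among them a basis $h_{\tau_1},h_{\tau_2},\dots$ whose absolute determinant is at least half the supremum. By Cramer's rule, every $h_\tau$ is a combination of this basis with coefficients in $[-2,2]$.

Repeat each $\tau_i$ exactly $\lceil2\zeta^{-2}\ln(2\kappa/\epsilon')\rceil$ times. By Hoeffding's inequality, with probability at least $1-\epsilon'$ all sample means are within $\zeta$ of the true means. Return a $q\in\mathcal B$ whose means are within $\zeta$ of all sample means, or any element of $\mathcal B$ if none exists.

On the stated event, $|h_{\tau_i}(q)-h_{\tau_i}(p)|\le2\zeta+2\eta$ for each $i$. Hence $|\mathbb E_q\tau-\mathbb E_p\tau|\le2\eta+2\kappa(2\zeta+2\eta)$ for every $\tau$. ∎

Let $T_0$ be the least power of two that is at least $\max\{4,2f\}$. With $\lambda_m$ evaluated at $T$, put

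$$r=\min\Big\{\gamma,\ \frac1{12\kappa A_1B^2A_2^2\lambda_m}\Big\},\qquad\zeta=\frac r{8\kappa A_1}.$$

For $n=T_0,2T_0,\dots,T$, we construct $\hat p_n\in\mathcal S$ with $d_n(p,\hat p_n)\le r$. If $T\le T_0$, only the first stage is needed.

*First stage.* Apply Lemma 3 with $\mathcal B=\mathcal S$ to the tests that measure the entries of $\Gamma$ and of all $H(a,x)$. They have at most $f+1$ steps. By the definition of $\mathcal F$, their means span a space of dimension at most $k+D^2\le2k$, so we may take $\eta=0$. We obtain a sensor for which all these entries are accurate to

$$\xi=\frac r{2T_0|\mathcal X|B^4}.$$

Equation (A3) gives $\|\Delta^{(1)}\|\le2|\mathcal X|B^2\xi$, and (A4) then gives $d_{T_0}\le r$.

*Doubling.* Given $\hat p_n$, put

$$\mathcal B=\{q\in\mathcal S:\ d_n(\hat p_n,q)\le r\}.$$

This set contains $p$ if the previous stages succeeded. For $q\in\mathcal B$, the function $X=G_q^{(1)}-G_{\hat p_n}^{(1)}$ lies in a fixed real space of dimension $k$, because for each outcome its entries belong to $\mathcal F$.

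By Lemma 1, Lemma 2 applies around $\hat p_n$, with $n$ in place of $T$ and $\sigma=A_2r$. By (A1), the change in the mean of a deterministic $n$-step test is a linear functional of $\Delta^{(n)}$ of norm at most $1$. Since $\lambda_m$ is nondecreasing in $T$, every such mean is within

$$\eta=B^2A_2^2r^2\lambda_m\le\frac r{12\kappa A_1}$$

of a polynomial in $X$ of degree at most $2^m$. These polynomials form a space of dimension $\kappa$.

Lemma 3 therefore returns $\hat p_{2n}$ with $d_n(p,\hat p_{2n})\le r/A_1$. By Lemma 1, $d_{2n}(p,\hat p_{2n})\le r$.

*Cost.* Assign failure probability $\epsilon/2$ to the first stage and $2^{-i-1}\epsilon$ to the doubling stage with $n=T/2^i$. The doubling stages use

$$\sum_{i\ge1}\frac T{2^i}\,\kappa\Big\lceil\frac2{\zeta^2}\ln\frac{2^{i+2}\kappa}\epsilon\Big\rceil=O\Big(\frac{T\kappa^3A_1^2}{r^2}\ln\frac{2\kappa}\epsilon\Big)$$

steps. The first stage uses $r^{-2}\ln(2/\epsilon)$ times a polynomial in $D,f,K,\kappa$. Substituting the value of $r$ proves (4).

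Finally, choose $m\le\log^*T$ with $\lambda_m\le4$. Since $\kappa\le2^{(m+1)k}$, we obtain (5). ∎

## Appendix D: Proof of Theorem 3

In this appendix, constants may depend on the sensor. Let $p_\psi$ describe it when the signal is $\psi$, as a sensor whose commands are the controls and the pairs $(\theta,\beta)$. Choose the words $u_j,v_i$ with $\beta=0$. Then all $p_\psi$ lie in one class and have the same $\Gamma$.

The function $G_\psi^{(1)}$ is a trigonometric polynomial in $\psi$ of degree at most $J$. It therefore defines $G_z^{(\ell)}=(G_z^{(1)})^\ell$ for complex $z$. Shifting the reference phase in the commands with $\beta=1$ shows that

$$\omega_n(s):=d_n(p_\psi,p_{\psi+s})$$

does not depend on $\psi$. In particular, $\omega_n(js)\le|j|\,\omega_n(s)$ for integers $j$.

For the given informed protocol, put $\chi(\psi)=\mathbb P_\psi[|\hat\phi|\le\delta]$. Then

$$\chi(0)\ge3/4,\qquad\chi(\psi)\le\epsilon\quad\text{for }|\psi|>2\delta. \tag{D1}$$

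### 1. Distinct phases are distinguishable

Consider the nonzero frequencies that occur in the functions $y\mapsto H(y,x)_{ji}$. If they did not generate $\mathbb Z$, we would have $p_s=p_0$ for some $|s|\ge2\pi/3>2\delta$. This contradicts (D1).

For each such frequency $l$, the distance $\omega_{f+1}(s)$ is at least a positive constant times $|e^{ils}-1|$. Writing $1$ as an integer combination of these frequencies gives

$$\omega_{f+1}(s)\ge c_0|s| \tag{D2}$$

for some $c_0>0$.

### 2. Continuation to complex phases

**Lemma 4.** *For every power of two $n\ge\max\{4,2f\}$ there is a number $r_n$ with $C^{-1-\log^*n}\le r_n<1/7$ and the following property. If $s\ne0$ and $\omega_n(s)\le r_n$, then $|s|\le1/10$ and*

$$\|G_z^{(n/2)}\|\le2B\qquad\text{for all complex }|z|\le9|s|.$$

*Proof.* We use Lemma 2 around $p_0$, with $n$ in place of $T$. Choose $m\le\log^*n$ with $\lambda_m\le4$, and put

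$$\nu=2^mJ,\qquad\Lambda=2(2\nu+1)(\nu+1)^{18},$$

$$r_n=\min\Big\{\frac{c_0}{10\nu^2},\ \frac1{16\Lambda(\Lambda+1)B^2A_2\nu}\Big\}.$$

This has the stated size, and (D2) gives $|s|\le1/(10\nu^2)$.

A trigonometric polynomial $P$ of degree at most $\nu$, with values in any normed space, satisfies

$$P(z)=\sum_{j=-\nu}^{\nu}P(js)\prod_{\substack{l=-\nu\\ l\ne j}}^{\nu}\frac{\sin((z-ls)/2)}{\sin((j-l)s/2)}.$$

Let $|z|\le9|s|$. Replacing the sines by their arguments changes the upper bound on each product by a factor at most $\exp(11\nu^3s^2)\le2$. The resulting product is at most

$$\frac{\prod_{l\ne j}(9+|l|)}{(\nu+j)!\,(\nu-j)!}\le\binom{\nu+9}{9}^2\le(\nu+1)^{18}.$$

Hence

$$\|P(z)\|\le\Lambda\max_{|j|\le\nu}\|P(js)\|. \tag{D3}$$

Write $\Delta_z^{(\ell)}=G_z^{(\ell)}-G_0^{(\ell)}$. Since $\omega_n(js)\le\nu r_n<1/2$ for $|j|\le\nu$, Lemma 1 gives

$$\|\Delta_{js}^{(\ell)}\|\le\sigma_0\sqrt{\ell/n}\quad(\ell\le n/2),\qquad\sigma_0=A_2\nu r_n .$$

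Put $\sigma=2\Lambda\sigma_0$, so that $8(\Lambda+1)B^2\sigma\le1$. We claim that $\|\Delta_z^{(\ell)}\|\le\sigma\sqrt{\ell/n}$ for all $|z|\le9|s|$ and all powers of two $\ell\le n/2$.

Suppose this holds for all smaller powers of two. Then Lemma 2 applies both at $z$ and at the nodes $js$. At each of these points, $\Delta^{(\ell)}$ differs from $P_m^{(\ell)}(\Delta^{(1)})$ by at most $4B^2\sigma^2\ell/n$. The function $z\mapsto P_m^{(\ell)}(\Delta_z^{(1)})$ is a trigonometric polynomial of degree at most $\nu$. By (D3),

$$\|\Delta_z^{(\ell)}\|\le\big[\Lambda\sigma_0+4(\Lambda+1)B^2\sigma^2\big]\sqrt{\ell/n}\le\sigma\sqrt{\ell/n}.$$

This proves the claim. Taking $\ell=n/2$ gives $\|G_z^{(n/2)}\|\le B+\sigma\le2B$. ∎

### 3. The cost of confidence

We use the following case of the two-constants theorem [23]. There is an absolute constant $h\in(0,1)$ such that, if an entire function is bounded in modulus by $W\ge1$ on a disc $|z|\le t$ and by $\epsilon<1$ on the real segment $(2t/3,t]$, then its modulus at $0$ is at most $\epsilon^hW$. Complex-analytic and polynomial bounds of this kind are a familiar source of confidence lower bounds; see [24] for noiseless phase estimation.

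Put $L=\ln(1/\epsilon)$. The function $\chi$ is a trigonometric polynomial of degree at most $JT$, bounded by $1$ on the real line. Thus $|\chi(z)|\le e^{JT|\mathrm{Im}\,z|}$. Taking $t=3$ and using (D1) gives

$$hL\le3JT+\ln(4/3). \tag{D4}$$

Let $C_1=5\ln(2B)/h$, and let $n$ be the least power of two that is at least $\max\{4,2f,C_1T/L\}$. By (D4), $n=O(T/L)$. We claim that

$$\omega_n(s)>r_n\qquad\text{whenever }|s|\ge\delta/3. \tag{D5}$$

Suppose this fails for some $s$. Lemma 4 gives $|s|\le1/10$, so $|7s|>2\delta$ on $\mathbb T$. There are two cases.

If $n\ge T$, then (D1) gives $\omega_n(7s)\ge1$. This contradicts $\omega_n(7s)\le7r_n<1$.

If $n<T$, then $L>C_1$. Pad the protocol to $\lceil2T/n\rceil\le3L/C_1$ blocks of length $n/2$. Equation (A1), continued to complex $z$, and Lemma 4 give

$$|\chi(z)|\le(2B)^{3L/C_1}\qquad(|z|\le3\delta).$$

The two-constants theorem with $t=3\delta$ yields

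$$hL\le\ln(4/3)+\frac{3L\ln(2B)}{C_1}\le\frac{4L\ln(2B)}{C_1}=\frac45hL.$$

This is again a contradiction, so (D5) holds.

Finally, apply Theorem 2 to $\mathcal S=\{p_\psi:\psi\in\mathbb T\}$, with length $n$, accuracy $\gamma=r_n$ and failure probability $1/4$. This is an informed protocol. By (D5), its output identifies $\psi$ to within $\delta/3$ whenever it succeeds. It uses

$$2^{O(1+\log^*n)}\,n\le2^{O(1+\log^*T)}\,T/L$$

steps. ∎

## Appendix E: Proof of Theorem 1

The infimum in the design stage is positive, because $d_{T_g}(\hat p_0,\hat p_s)\to0$ as $s\to0$. The stage is therefore well defined. The total number of steps is at most $N$, since $\sum_g1/(g(g+1))=1$.

### 1. Validity

Fix $g$, and condition on everything that precedes its blind comparison. Put $\psi_i=\alpha_i+\beta_i\phi$. The $\psi_i$ are independent and uniform, and they are jointly independent of the bits $\beta_i$.

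By A1, the interaction with the apparatus depends on $(\alpha_i,\beta_i)_i$ only through $(\psi_i)_i$. Let $\hat\psi_i$ be the estimate in run $i$. The errors

$$Z_i=\hat\psi_i-\psi_i=Y_i-\beta_i\phi$$

are thus jointly independent of the bits. This remains true if the apparatus has memory, drifts, or knows $\phi$.

Given the $Z_i$, the sum in (6) at $\phi'=\phi$ is a sum of at most $R_g$ independent fair signs. Hoeffding's inequality gives

$$\mathbb P[\phi\notin I_g]\le e^{-R_g/288}\le\epsilon_g .$$

Summing over $g$ shows that $\mathbb P[\phi\notin I]\le\epsilon/2$. This proves (i).

### 2. Length

Fix $g$ such that the true sensor lies in $\mathcal C_g$. By Theorem 3, an informed protocol guarantees $(\delta/3,1/4)$ in

$$T_1\le2^{O(1+\log^*T)}\,T/\ln(1/\epsilon)$$

steps, where we may take $T_1\ge4$ to be a power of two. By (5), the three stages with length $T_1$ cost

$$2^{O(1+\log^*T_1)}\,T_1\ln(1/\epsilon_g)\le2^{O(1+\log^*T)}\,T$$

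steps. For a large enough $C$, condition (3) therefore implies $T_g\ge T_1$.

With probability at least $1-\epsilon_g$, calibration gives $d_{T_g}(p,\hat p)\le1/12$. Condition on such a calibration. For every signal value, the probability of any event in a $T_g$-step experiment then differs by at most $1/24$ between $p$ and $\hat p$. This has two consequences.

- The informed protocol guarantees $(\delta/3,7/24)$ for $\hat p$. Hence $\delta_g\le\delta/2$.
- The designed protocol has $\mathbb P[|Z_i|\le\delta_g]\ge2/3$ on the true sensor. By A3, its runs are independent.

Let $|\phi'-\phi|>2\delta_g$. If $\beta_i=1$ and $|Y_i-\phi'|\le\delta_g$, then $|Z_i|>\delta_g$. Therefore, simultaneously for all such $\phi'$, the sum in (6) is at most

$$\sum_{i=1}^{R_g}\big(\beta_i-\mathbf 1[|Z_i|\le\delta_g]\big).$$

The terms are independent, lie in $[-1,1]$, and have mean at most $-1/6$. By Hoeffding's inequality, this sum is below $-R_g/12$ except with probability $e^{-R_g/288}\le\epsilon_g$. In that event, $I_g$ lies within $2\delta_g\le\delta$ of $\phi$, so $I$ has half-length at most $\delta$.

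The total probability of a failure of coverage or of length is at most $\epsilon/2+2\epsilon_g\le\epsilon$. This proves (ii). ∎
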